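\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{CO}{Corollary}[section]
\newtheorem{LE}{Lemma}[section]
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bps}{\boldsymbol\psi}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bQ}{\mathbf Q}
\title{Slope components of $\alpha$-regression quantile over the whole interval:
the exact leverage condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the linear model, the slope components of the $\alpha$-regression quantile,
standardized by $f(F^{-1}(\alpha))$, are known to converge to independent Brownian
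bridges when the extreme values of $\alpha$ are trimmed. We remove the trimming. Let $h_n$ be
the maximal leverage of the design. The convergence is uniform over $0<\alpha<1$ if
$h_n(\log\log n)^2\to0$ and the error density is log-concave, and also if
$h_n(\log n/\log\log n)^{2/\nu}\to0$ and the errors have tails like those of Student's
$t_\nu$. With at least two covariates these conditions cannot be weakened, for instance for
normal, logistic or Student errors. In particular, Noether's condition $h_n\to0$ is not sufficient.
We also obtain a uniform finite-sample representation of the slopes by H\'ajek's rank scores,
valid down to the optimal boundary $\alpha(1-\alpha)/h_n\to\infty$.
\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\begin{equation}\label{model}
Y_i=\beta_0+\bx_i^\top\bbe+e_i,\qquad i=1,\ldots,n.
\end{equation}
The errors are independent with distribution function $F$ and density $f$. The covariates
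$\bx_i\in\mathbb R^p$ are nonrandom and may depend on $n$, while $p$ is fixed.
The regression $\alpha$-quantile of Koenker and Bassett \cite{KB} minimizes
$\sum_i\rho_\alpha(Y_i-b_0-\bx_i^\top\bb)$, where $\rho_\alpha(y)=\alpha y+y^-$ and
$y^{\pm}=\max(\pm y,0)$. We write $\widehat\bbe_{n\alpha}$ for its slope part. All our
statements hold for every choice of the minimizer.

The slope part is also an R-estimator. Let $a_n(i,\alpha)=\min\{1,(i-n\alpha)^+\}$ be H\'ajek's
rank scores \cite{HS}, and let $R_i(\bb)$ be the rank of $y_i=Y_i-\bx_i^\top\bb$. By linear
programming duality (cf.\ \cite{GJ}),
\begin{equation}\label{jaeckel}
\min_{b_0}\sum_{i=1}^n\rho_\alpha(y_i-b_0)=\sum_{i=1}^n y_i\{a_n(R_i(\bb),\alpha)-1+\alpha\}.
\end{equation}
The right side is Jaeckel's \cite{Ja} rank dispersion, so $\widehat\bbe_{n\alpha}$ minimizes it.
For $\alpha\le1/n$ the dispersion equals $n\alpha(\bar y-\min_iy_i)$. Hence the set of its minimizers is the
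same for all $\alpha\le 1/n$.

Assume that $\bQ_n=\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$ is nonsingular, and put
\[
\bc_i=\bQ_n^{-1/2}(\bx_i-\bar\bx),\qquad h_n=\frac1n+\max_{i\le n}\|\bc_i\|^2,\qquad
g(\alpha)=f(F^{-1}(\alpha)).
\]
Thus $h_n$ is the maximal leverage, and $h_n\to0$ is Noether's condition. With $R_i$ the rank
of $e_i$, we compare the processes
\begin{equation}\label{ZA}
\bZ_n(\alpha)=g(\alpha)\bQ_n^{1/2}(\widehat\bbe_{n\alpha}-\bbe),\qquad
\bA_n(\alpha)=\sum_{i=1}^n\bc_i\,a_n(R_i,\alpha).
\end{equation}

On compact subintervals of $(0,1)$, the weak convergence of regression quantiles is treated by
Gutenbrunner and Jure\v ckov\'a \cite{GJ}, and its rate by Portnoy \cite{Po}. Building on
\cite{GJKP}, Jure\v ckov\'a \cite[Theorem 2.2]{J} approximates $\bZ_n$ by $\bA_n$ on
$[\alpha_n^*,1-\alpha_n^*]$, where $\alpha_n^*$ is a negative power of $n$. She deduces the convergence
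to Brownian bridges on compact subintervals. Her hypotheses require more than four moments of
the errors, bounded fourth moments of the covariates, and a polynomial decay of $h_n$.
Limit laws at extreme and intermediate levels are given in \cite{Sm,PJ,Ch}. Recently Zhang, Wu
and Gao \cite{ZWG} proved a Bahadur representation at a single intermediate level $1-\alpha_n$. They allow
dependent errors, and their remainder contains the term $(h_n/\alpha_n)^{1/4}\log n$. For the ordinary quantile
process, approximations reaching the sample extremes are classical \cite{CR,CCHM}. We know of no
result on the uniform convergence of $\bZ_n$ over all of $(0,1)$.

Our aim is to prove this convergence and to find how small the leverage must be. The rank process $\bA_n$
converges on $[0,1]$ under Noether's condition alone. It turns out that $\bZ_n$ need not do so.
For $p\ge 2$ the right condition is $h_nr_n^2\to0$, where $r_n$ is a logarithmic factor
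determined by the tails of $F$.

\section{Process of slopes and its asymptotics on $(0,1)$}

Write $\bar\alpha=\min(\alpha,1-\alpha)$. Each theorem uses some of the following conditions,
in which $\gamma\ge0$, $0\le\lambda<1/2$ and $C_0<\infty$ are constants.
\begin{description}
\item[(F1)] The density $f$ is continuous and positive on $\{x:0<F(x)<1\}$.
\item[(F2)] The function $g$ is locally absolutely continuous, and
$|g'(\alpha)|\le C_0\bar\alpha^{-1-\lambda}g(\alpha)$ a.e.
\item[(F3)] For $0<s\le\alpha\le1/2$,
\[
C_0^{-1}\le g(\alpha)/g(s)\le C_0\,\alpha^{-\lambda}(\alpha/s)^{1+\gamma},
\]
and the same is true of $g(1-\cdot)$.
\item[(F4)] $g(\alpha)/g(s)\ge C_0^{-1}(\alpha/s)^{1+\gamma}$ for $0<\alpha^2\le s\le\alpha\le1/2$.
\end{description}
The main case is $\lambda=0$. Then (F2) is the condition of Cs\"org\H o and R\'ev\'esz
\cite{CR}, and $\gamma$ bounds the heaviness of the tails. We admit $\lambda>0$ in order to
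include the distributions considered in \cite{J}. Condition (F4) says that $\gamma$ is exact in
the lower tail, and it is needed only for the lower bound. Put
\begin{equation}\label{rn}
r_n=\begin{cases}\log\log n,&\gamma=0,\\ (\log n/\log\log n)^{\gamma},&\gamma>0.\end{cases}
\end{equation}

Let $\mathbf W_p^*$ be a vector of $p$ independent Brownian bridges. We shall use H\'ajek's
theorem (\cite[Section V.3.5]{HS}; see also \cite{GJ}): if $h_n\to0$, then
\begin{equation}\label{hajek}
\bA_n\stackrel{\mathcal D}{\to}\mathbf W_p^*\quad\mbox{in } C[0,1]^p.
\end{equation}

We begin with the levels at which $m_n(\alpha)=\bar\alpha^{1+2\lambda}/h_n$ is large.

\begin{THE}\label{T1}
Assume (F1) and (F2). There is a constant $C$, independent of $n$ and of the design, such that
for every $M\ge2$, with probability at least $1-C/M$,
\begin{equation}\label{rep}
\frac{\|\bZ_n(\alpha)-\bA_n(\alpha)\|}{\bar\alpha^{1/2}}\le
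C\,\frac{(\log m_n(\alpha))^{3/4}}{m_n(\alpha)^{1/4}}
\quad\mbox{for all $\alpha$ with } m_n(\alpha)\ge M.
\end{equation}
In particular, the left side is $o_p(1)$ uniformly on $[\alpha_n,1-\alpha_n]$ whenever
$\alpha_n^{1+2\lambda}/h_n\to\infty$.
\end{THE}

If $\lambda=0$ and $h_n=O(1/n)$, the only requirement is $n\alpha_n\to\infty$.

The condition $\alpha_n/h_n\to\infty$ cannot be relaxed in general. Take uniform errors on
$(0,1)$, and let $x_i$ be the indicator of a sample of size $m$, where $m\to\infty$ and $m=o(n)$.
Then $h_n=1/m$. Let $\alpha=M/m$ with $M$ fixed. With probability tending to $e^{-3M}$, all
errors of the small sample exceed $3\alpha$. The $\alpha$-quantile of the other errors is
$\alpha(1+o_p(1))$. On that event, therefore, $Z_n(\alpha)\ge(2+o_p(1))\alpha\sqrt m$ and
$A_n(\alpha)=(1+o_p(1))\alpha\sqrt m$, so the left side of (\ref{rep}) is at least
$\sqrt M+o_p(1)$.

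The main result covers all levels, including those at which the representation fails.

\begin{THE}\label{T2}
Assume (F1), (F3) and
\begin{equation}\label{lev}
n^{2\lambda}h_nr_n^2\to0.
\end{equation}
Then
\begin{equation}\label{main}
\sup_{0<\alpha<1}\|\bZ_n(\alpha)-\bA_n(\alpha)\|\stackrel{p}{\to}0,
\qquad \bZ_n\stackrel{\mathcal D}{\to}\mathbf W_p^*\ \mbox{ in }\ell^\infty(0,1)^p.
\end{equation}
If $\lambda=0$, then also, for every fixed $M\ge1$,
\begin{equation}\label{ends}
\sup\{\|\bZ_n(\alpha)\|:\ \bar\alpha\le Mh_n\}=O_p(r_nh_n^{1/2}).
\end{equation}
\end{THE}

For $\lambda=0$ the factor $r_n$ is exact, including the iterated logarithm in (\ref{rn}).

\begin{THE}\label{T3}
Let $p\ge2$, and assume (F1), (F3) with $\lambda=0$, and (F4). There is $c>0$ with the following
property. For every $\eta>0$ there are designs such that $n^{-1}\bQ_n=\mathbf I_p$ and
$h_nr_n^2\le\eta$ for all large $n$, and
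\[
\liminf_{n\to\infty}P\Big\{\sup_{\alpha\le1/\log n}\|\bZ_n(\alpha)\|\ge c\sqrt\eta\Big\}\ge c.
\]
For these designs no subsequence of $\bZ_n$ converges to $\mathbf W_p^*$ in $\ell^\infty(0,1)^p$.
\end{THE}

Theorem \ref{T2} also holds for $p=1$, but we have not determined whether $r_n$ is needed in that case.

\begin{CO}\label{C1}
The convergence (\ref{main}) holds in each of the following cases:
\begin{description}
\item[(a)] $f$ is log-concave and $h_n(\log\log n)^2\to0$;
\item[(b)] $F$ is Student's $t_\nu$, $\nu>0$, and $h_n(\log n/\log\log n)^{2/\nu}\to0$;
\item[(c)] $F$ and the design satisfy the hypotheses of \cite[Theorem 2.2]{J}.
\end{description}
For $p\ge2$ the condition on $h_n$ cannot be weakened in (b), nor in (a) for the normal, logistic or
Laplace density. In case (c), Theorem \ref{T1} contains the representation on
$[\alpha_n^*,1-\alpha_n^*]$ stated in \cite{J}.
\end{CO}

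One assertion of \cite[Theorem 2.2]{J} (arXiv version) needs correction, namely that
$\bar\alpha^{-1/2}\|\bZ_n(\alpha)\|$ is $O_p(1)$ uniformly on $[\alpha_n^*,1-\alpha_n^*]$.
Since $\sup_\alpha\bar\alpha^{-1/2}\|\mathbf W_p^*(\alpha)\|=\infty$ a.s., the convergence on
compact subintervals forces this supremum to tend to infinity in probability. Our proofs do not use that assertion.

\section{Proofs}

The letters $C,c$ denote positive constants that do not depend on $n$ or on the design.
Put $h=h_n$, $k=p+1$, $U_i=F(e_i)$ and $\bd_i=(n^{-1/2},\bc_i^\top)^\top$. Then
$\sum_i\bd_i\bd_i^\top=\mathbf I_k$ and $\|\bd_i\|^2\le h$. For $\bth\in\mathbb R^k$ write
$v_i=\bd_i^\top\bth$. After an affine change of parameters, the regression quantile becomes a
minimizer $\widehat\bth(\alpha)$ of
\begin{equation}\label{crit}
\sum_{i=1}^n\rho_\alpha\big(g(\alpha)(e_i-F^{-1}(\alpha))-v_i\big),
\end{equation}
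and the last $p$ coordinates of $\widehat\bth(\alpha)$ form $\bZ_n(\alpha)$. Changing the signs of
the $Y_i$ turns the processes (\ref{ZA}) into $-\bZ_n(1-\alpha)$ and $-\bA_n(1-\alpha)$, so we
consider only $\alpha\le1/2$. We call $a$ \emph{dyadic} if $a=2^{-j}$ for an integer $j$.

We need a standard maximal inequality, for variables that are not identically distributed.

\begin{LE}\label{L1}
Let $X_1,\ldots,X_n$ be independent, and let $\mathcal F$ be a suitably measurable VC-subgraph class with
envelope $\Phi\le b$. Suppose that $\sum_iE\phi^2(X_i)\le\sigma^2$ for $\phi\in\mathcal F$ and
$\sum_iE\Phi^2(X_i)\le\tau^2$, where $0<\sigma\le\tau$. If $L\ge\log(e\tau^2/\sigma^2)$, then with
probability at least $1-e^{-L}$,
\[
\sup_{\phi\in\mathcal F}\Big|\sum_i\{\phi(X_i)-E\phi(X_i)\}\Big|\le C(\sigma\sqrt L+bL),
\]
where $C$ depends only on the VC index.
\end{LE}
\textbf{Proof.} Let $\mathcal R=E\sup_\phi|\sum_i\epsilon_i\phi(X_i)|$, with independent random signs
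$\epsilon_i$. Put $\hat\sigma^2=\sup_\phi\sum_i\phi^2(X_i)$ and $\hat\tau^2=\sum_i\Phi^2(X_i)$.
Dudley's bound and the entropy bound for VC classes \cite[Corollary 2.2.8, Theorem 2.6.7]{VW},
followed by $\log x\le x-1$, give
\[
\mathcal R^2\le CE\{\hat\sigma^2\log(e\hat\tau^2/\hat\sigma^2)\}\le C(LE\hat\sigma^2+e^{-L}\tau^2).
\]
Symmetrization and contraction \cite[Theorem 4.12]{LT} give $E\hat\sigma^2\le\sigma^2+8b\mathcal R$.
Hence $\mathcal R\le C(\sigma\sqrt L+bL)$. The supremum in the lemma has mean at most $2\mathcal R$.
By Talagrand's inequality \cite[Theorem 3]{Ma}, it exceeds twice its mean by more than
$C(\sigma\sqrt L+bL)$ with probability at most $e^{-L}$. \hfill$\Box$

\medskip
Below, $X_i$ is $(\bd_i,e_i)$ or $(\bd_i,U_i)$, and the subgraphs are Boolean combinations of a fixed
number of half-spaces. The VC index therefore depends only on $k$, and measurability causes no difficulty.

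\subsection*{Proof of Theorem \ref{T1}}

A subgradient of (\ref{crit}) is
\[
\bps_\alpha(\bth)=\sum_i\bd_i\big(I[e_i\le F^{-1}(\alpha)+v_i/g(\alpha)]-\alpha\big).
\]
Put $\bS(\alpha)=-\bps_\alpha(\mathbf 0)$.

\emph{Step 1.} Suppose that $0<2\delta\le\varrho$ and
\begin{equation}\label{lin}
\|\bS(\alpha)\|\le\varrho,\qquad
\sup_{\|\bth\|\le2\varrho}\|\bps_\alpha(\bth)-\bth+\bS(\alpha)\|\le\delta.
\end{equation}
We claim that
\begin{equation}\label{det}
\|\bZ_n(\alpha)-\bA_n(\alpha)\|\le3\delta+\sqrt h.
\end{equation}
For every unit vector $\bu$ we have $\bu^\top\bps_\alpha(\bS(\alpha)+2\delta\bu)\ge\delta>0$.
The usual convexity argument (cf.\ \cite{Pol}) gives $\|\widehat\bth(\alpha)-\bS(\alpha)\|\le2\delta$.

Next take $\bth=(\theta_0,\mathbf 0)$ and $y=F^{-1}(\alpha)+\theta_0/(\sqrt n\,g(\alpha))$. The first
coordinate of $\bps_\alpha(\bth)$ is $n^{-1/2}(\#\{i:e_i\le y\}-n\alpha)$. By (\ref{lin}) it is negative
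at $\theta_0=-2\varrho$ and positive at $\theta_0=2\varrho$. So $y$ is the $\lceil n\alpha\rceil$-th
smallest error for some $|\theta_0|\le2\varrho$. At this $\theta_0$ the last $p$ coordinates of
$\bps_\alpha$ equal $\sum_i\bc_iI[R_i\le\lceil n\alpha\rceil]$, which is within $\sqrt h$ of
$-\bA_n(\alpha)$. By (\ref{lin}), $\bA_n(\alpha)$ is then within $\delta+\sqrt h$ of the last $p$ coordinates of
$\bS(\alpha)$. This proves (\ref{det}).

\emph{Step 2.} Fix a dyadic $a\le1/4$, and put $m=m_n(a)$ and $L=\log m$. Let $m$ exceed a large constant.
We verify (\ref{lin}) for all $\alpha\in[a,2a]$ simultaneously.
Apply Lemma \ref{L1} to each coordinate of $\bS$, with $\sigma^2=\tau^2=2a$ and $b=\sqrt h\le\sqrt{a/m}$.
With probability at least $1-k/m$, this gives $\|\bS(\alpha)\|\le\varrho:=C_1\sqrt{aL}$, where we take $C_1\ge1$.

The function $\pi_\alpha(v)=F(F^{-1}(\alpha)+v/g(\alpha))$ is the inverse of
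$s\mapsto\int_\alpha^s g(\alpha)/g(u)\,du$. By (F2),
$|g(\alpha)/g(u)-1|\le Ca^{-1-\lambda}|u-\alpha|$ for $|u-\alpha|\le a^{1+\lambda}/2$. Hence
\begin{equation}\label{pi}
|\pi_\alpha(v)-\alpha-v|\le Ca^{-1-\lambda}v^2\le|v|\qquad\mbox{for }|v|\le ca^{1+\lambda}.
\end{equation}
If $\|\bth\|\le2\varrho$, then $|v_i|\le2C_1a^{1+\lambda}\sqrt{L/m}$. So (\ref{pi}) applies, and
\[
\|E\{\bps_\alpha(\bth)-\bps_\alpha(\mathbf 0)\}-\bth\|\le C\sqrt h\,a^{-1-\lambda}\|\bth\|^2
\le C\sqrt a\,Lm^{-1/2}.
\]
Now apply Lemma \ref{L1} to the $l$-th coordinate of $\bps_\alpha(\bth)-\bps_\alpha(\mathbf 0)$.
By (\ref{pi}) we can take the envelope $|d_{il}|I[U_i\le3a]$, with $\tau^2=3a$ and
$\sigma^2=4C_1a\sqrt{L/m}$. Altogether, with probability at least $1-2k/m$, (\ref{lin}) holds on $[a,2a]$ with
$\delta=C\sqrt a\,m^{-1/4}L^{3/4}\le\varrho/2$. By (\ref{det}), the inequality in (\ref{rep}) holds on
$[a,2a]$.

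Every $\alpha\le1/2$ with $m_n(\alpha)\ge M$ lies in such an interval with $m\ge M/4$. The
exceptional probabilities form a geometric series with sum at most $C/M$. For bounded $M$ the
assertion is trivial after enlarging $C$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{T2}}

For $\alpha$ below $h$ the criterion is no longer close to a quadratic function. Instead of approximating
it, we bound it from below on the boundary of a convex body that depends on the level and on the design.
Put
\[
\Lambda(x)=\int_1^xy^{\gamma-1}dy,\qquad x\ge1.
\]

\begin{LE}\label{L2}
Assume (F1) and (F3). Let $2\le t\le1/(8h)$, and let $a_1\le1/8$ be dyadic. Then
\[
\sup_{a\le\alpha\le2a}\|\widehat\bth(\alpha)\|\le Ca^{-\lambda}(\sqrt{ta}+t\sqrt h)
\quad\mbox{for all dyadic } a\in[a_1/t,a_1],
\]
except on an event of probability at most $Ct^{-1/\gamma}$ if $\gamma>0$, and at most $Ce^{-ct}$ if $\gamma=0$.
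\end{LE}
\textbf{Proof.} \emph{Step 1: the convex body.} Define
\[
H_a(v)=\int_0^{|v|}\min(y/a,1)\,dy,\qquad \mathcal B_a=\Big\{\bth:\sum_iH_a(v_i)\le t\Big\},
\]
and let $s_i=s_i(a)=\max\{|v_i|:\bth\in\mathcal B_a\}$. The set $\mathcal B_a$ is a symmetric convex
body, and it increases with $a$. Since $2H_a(v)\ge\min(|v|,v^2/a)=v^2/\max(|v|,a)$ and
$|v_i|\le\sqrt h\|\bth\|$,
\begin{equation}\label{radius}
\|\bth\|\le\max(\sqrt{2ta},\,2t\sqrt h)\quad\mbox{on }\mathcal B_a.
\end{equation}
In particular $s_i\le1/4$.

We bound the $s_i$ by means of an Auerbach basis, a device familiar from sensitivity sampling
(cf.\ \cite{VX,MMWY}). Choose $\bth_1,\ldots,\bth_k\in\mathcal B_a$ with maximal absolute determinant. By
Cramer's rule, every point of $\mathcal B_a$ has coefficients in $[-1,1]$ in this basis. Thus
$s_i\le\sum_l|\bd_i^\top\bth_l|$. Convexity and $H_a(kv)\le k^2H_a(v)$ give
$H_a(s_i)\le k\sum_lH_a(\bd_i^\top\bth_l)$. With $\mathcal I=\{i:s_i>a/2\}$ we obtain
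\begin{equation}\label{sens}
\sum_{i=1}^n\min(s_i,s_i^2/a)\le2k^2t,\qquad\sum_{i\in\mathcal I}s_i\le4k^2t,\qquad
|\mathcal I|\le8k^2t/a.
\end{equation}

\emph{Step 2: comparison with uniform errors.} Let $\alpha\in[a,2a]$. By (F3),
$g(\alpha)|F^{-1}(s)-F^{-1}(\alpha)|$ is at most $C_0(s-\alpha)$ for $\alpha\le s\le1/2$. For $s<\alpha$ it is at most
\[
C_0\alpha^{-\lambda}\int_s^\alpha(\alpha/u)^{1+\gamma}du=C_0\alpha^{1-\lambda}\Lambda(\alpha/s).
\]
Put $\varepsilon=1/(128k^2)$ and
\[
W_i=\tfrac12\{1+\Lambda(\varepsilon a/U_i)\}\ \mbox{ if } U_i<\varepsilon a,\qquad W_i=0\ \mbox{ otherwise}.
\]
Let $\xi_i=g(\alpha)(e_i-F^{-1}(\alpha))/\kappa$, where $\kappa=C_2a^{-\lambda}$. Then $\xi_i$ has the
sign of $U_i-\alpha$. Splitting the integral at $\varepsilon a$, we see that for a large constant $C_2$,
\begin{equation}\label{xi}
|\xi_i|\le|U_i-\alpha|\ \mbox{ if }\varepsilon a\le U_i\le\tfrac12,\qquad
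|\xi_i|\le aW_i\ \mbox{ if }U_i<\varepsilon a.
\end{equation}
The vector $\widehat\bth(\alpha)/\kappa$ minimizes the convex function
\[
\Gamma_\alpha(\bth)=\sum_i\{\rho_\alpha(\xi_i-v_i)-\rho_\alpha(\xi_i)\}=\sum_i\{J(\xi_i,v_i)-\alpha v_i\},
\]
where $J(\xi,v)=(v-\xi^+)^+$ for $v\ge0$ and $J(\xi,v)=-\min(|v|,\xi^-)$ for $v<0$.
Let $J_i^*(v)=\min\{J(U_i-\alpha,v),3a\}$. For $|v|\le s_i$ we have
\begin{equation}\label{comp}
J(\xi_i,v)\ge J_i^*(v)-\min(s_i,aW_i)\,I[i\in\mathcal I].
\end{equation}
For $v\ge0$ this follows from $\xi_i^+\le(U_i-\alpha)^+$ if $U_i\le1/2$, and from $J_i^*(v)=0$ if
$U_i>1/2$. For $v<0$ it follows from (\ref{xi}) and $J_i^*(v)\le0$, unless $U_i<\varepsilon a$ and
$i\notin\mathcal I$. In that remaining case $|v|\le a/2\le\alpha-U_i$, so $J_i^*(v)=-|v|\le J(\xi_i,v)$.

For $|v|\le1/4$, direct integration gives
\[
EJ_i^*(v)-\alpha v=\begin{cases}
\int_0^{|v|}\min(y,\alpha)\,dy,&v<0,\\
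v^2/2,&0\le v\le3a,\\
(3a-\alpha)(v-3a)+9a^2/2,&v>3a.
\end{cases}
\]
In each case this is at least $aH_a(v)$. Hence, on the boundary of $\mathcal B_a$,
\[
\Gamma_\alpha(\bth)\ge at-\Delta_a-aT_a,
\]
where
\[
\Delta_a=\sup_{a\le\alpha\le2a,\ \bth\in\mathcal B_a}\Big|\sum_i\{J_i^*(v_i)-EJ_i^*(v_i)\}\Big|,\qquad
T_a=\sum_{i\in\mathcal I}\min(s_i/a,W_i).
\]
Suppose that $\Delta_a<at/2$ and $T_a\le t/2$. Then $\Gamma_\alpha>0=\Gamma_\alpha(\mathbf 0)$ on the boundary,
so $\widehat\bth(\alpha)\in\kappa\mathcal B_a$ for all $\alpha\in[a,2a]$. By (\ref{radius}) this is the
required bound. It remains to estimate $\Delta_a$ and $T_a$.

\emph{Step 3: the term $\Delta_a$.} An envelope of $J_i^*(v_i)$ is $\min(s_i,3a)I[U_i\le2a+s_i]$. Its second
moment is at most $27a^2\min(s_i,s_i^2/a)$. By (\ref{sens}), Lemma \ref{L1} applies with
$\sigma^2=\tau^2=Cta^2$ and $b=3a$. Taking $L=ct$ with a small $c$ gives
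$P(\Delta_a\ge at/2)\le Ce^{-ct}$, which is trivial if $ct<1$. There are at most $1+\log_2t$ values of $a$.
So the sum of these probabilities has the same form.

\emph{Step 4: the term $T_a$.} If $\gamma=0$, then $Ee^{W_i}\le1+4\varepsilon a$. By (\ref{sens}),
\[
P(T_a>t/2)\le\exp(4\varepsilon a|\mathcal I|-t/2)\le e^{-t/4}.
\]
Summing over $a$ finishes this case.

Let $\gamma>0$, and put $V_i=\min(s_i/a,W_i,t)$. The event $T_a>t/2$ implies $\sum_{\mathcal I}V_i>t/2$,
while $\sum_{\mathcal I}EV_i\le\varepsilon\sum_{\mathcal I}s_i\le t/4$. Let $\mu=\min(1,1/\gamma)$ and
$q=2(1+1/\gamma)/\mu$. From $P(W_i>y)\le Ca\min(1,y^{-1/\gamma})$ we get
\[
EV_i^2\le Cs_it^{1-\mu},\qquad EV_i^q\le Ca\min(s_i/a,t)^{q-1/\gamma}.
\]
Rosenthal's inequality bounds the $q$-th absolute central moment of $\sum_{\mathcal I}V_i$ by
$C\{(\sum_{\mathcal I}EV_i^2)^{q/2}+\sum_{\mathcal I}EV_i^q\}$. Since $q-1/\gamma\ge2$, Markov's inequality yields
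\begin{equation}\label{heavy}
P(T_a>t/2)\le Ct^{-1-1/\gamma}+Ct^{-1/\gamma}\sum_{i=1}^n\min\Big(a,\frac{s_i(a)^2}{t^2a}\Big).
\end{equation}
The first terms sum over $a$ to at most $Ct^{-1/\gamma}$. In the second terms use $s_i(a)\le s_i(a_1)$.
For every $s\ge0$, summation of geometric series gives
\[
\sum_{a\ge a_1/t,\ a\ \mathrm{dyadic}}\min\Big(a,\frac{s^2}{t^2a}\Big)\le\frac Ct\min\Big(s,\frac{s^2}{a_1}\Big).
\]
By (\ref{sens}) at the level $a_1$, the second terms of (\ref{heavy}) also sum to at most
$Ct^{-1/\gamma}$. \hfill$\Box$

\medskip
Thus about $\log_2t$ consecutive dyadic intervals together have the same exceptional probability bound as a single one. This
produces the denominator $\log\log n$ in (\ref{rn}).

We turn to the theorem. Fix a large $L$ and put $t_n=Lr_n$. By (\ref{lev}), $t_n\le1/(8h)$ for large
$n$. The interval $[1/n,1/4]$ is covered by at most $1+\log n/\log t_n$ applications of Lemma \ref{L2} with
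$t=t_n$. For large $n$ the total exceptional probability is at most $CL^{-1/\gamma}$ if $\gamma>0$, and at most
$C(\log n)^{1-cL}$ if $\gamma=0$. Outside this event,
\begin{equation}\label{all}
\|\bZ_n(\alpha)\|\le C\alpha^{-\lambda}(\sqrt{t_n\alpha}+t_n\sqrt h),\qquad1/n\le\alpha\le1/4.
\end{equation}
If $\alpha<1/n$, then $\widehat\bbe_{n\alpha}$ is also a minimizer at the level $1/n$, and
$g(\alpha)\le C_0g(1/n)$. So the bound at $1/n$ extends to these $\alpha$, up to a constant.
As $h\ge1/n$, this proves (\ref{ends}).

Fix $j_0\ge3$. For each $j\ge j_0$ with $j^{2+2\gamma}\le t_n$, apply the lemma once more, with $a_1=2^{-j}$ and
$t=j^{2+2\gamma}$. The additional exceptional probability is at most $C\sum_{j\ge j_0}j^{-2}$.
Using (\ref{all}) for the remaining $j$, we obtain
\begin{equation}\label{tight}
\sup_{0<\alpha\le2^{-j_0}}\|\bZ_n(\alpha)\|\le C\sup_{j\ge j_0}j^{1+\gamma}2^{-j(1/2-\lambda)}
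+CLn^\lambda r_n\sqrt h.
\end{equation}
The last term tends to zero by (\ref{lev}). Hence the left side is small in probability when
$j_0$ and then $n$ are large. By (\ref{hajek}), the same is true with $\bA_n$ in place of $\bZ_n$.

It remains to treat a fixed dyadic interval $[a,2a]$ under (F1) alone. There $\sup_\alpha\|\bS(\alpha)\|=O_p(1)$
by Lemma \ref{L1}, and $\pi_\alpha(v)=\alpha+v+o(|v|)$ uniformly in $\alpha$ as $v\to0$. Fix $\varrho$. Since
$\sum_i\|\bd_i\||v_i|\le\sqrt k\|\bth\|$, the mean of $\bps_\alpha(\bth)-\bps_\alpha(\mathbf 0)$ is
$\bth+o(1)$, uniformly for $\|\bth\|\le2\varrho$. Its centered part is uniformly $o_p(1)$, by Lemma \ref{L1}
with $\sigma^2=4\varrho\sqrt h$, $\tau=1$, $b=\sqrt h$ and $L=\log(1/h)$. So for large $\varrho$ and any fixed small $\delta$,
(\ref{lin}) holds on $[a,2a]$ with probability close to one. By (\ref{det}), $\bZ_n-\bA_n\to0$ in probability,
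uniformly on $[a,2a]$. Together with (\ref{tight}) and (\ref{hajek}), this proves (\ref{main}). \hfill$\Box$

\subsection*{Proof of Theorem \ref{T3}}

The design will contain about $\log n/\log\log n$ groups of very different sizes. With probability bounded away
from zero, one of them contains an unusually low observation. At a suitable level this observation pulls the second slope,
and a companion group passes the movement on to the first slope.

\emph{Step 1: the design.} Let $\omega\ge1$ be a constant depending only on $F$, to be chosen below. Put
$c_1=1/(4+4\omega)$ and
\[
D=\lceil(\log n)^{2+\gamma}\rceil,\qquad K=\Big\lfloor\frac{\log n}{10\log D}\Big\rfloor,\qquad
m=\Big\lceil\frac{(3+2\omega)^2r_n^2}{\eta}\Big\rceil.
\]
Write $\Lambda=\Lambda(K)$. Then $\Lambda\asymp r_n$, $(K+\Lambda)/D\to0$, $D^K\le n^{1/10}$, and $m\le D^3$ for large $n$.
For $l=1,\ldots,K$ let
\[
n_l=D^{3l},\qquad y_l=D^{-2l},\qquad z_l=m/n_l,\qquad\alpha_l=c_1/n_l.
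\]
With $\bu_1,\ldots,\bu_p$ the coordinate vectors, the design consists of
\begin{itemize}
\item $m$ points at each of $-\bu_1,\bu_3,\ldots,\bu_p$;
\item a group $G_l$ of $n_l$ points at $-y_l\bu_2$, for each $l$;
\item a group $G_l'$ of $\lfloor n_l/K\rfloor$ points at $-z_l\bu_1+\omega y_l\bu_2$, for each $l$;
\item a group $G_0$ of all remaining points, placed at the origin.
\end{itemize}
The number of points outside $G_0$ is $N=O(n^{3/10})$.

The leverage of $\bx_i$ is the maximum of $(b_0+\bx_i^\top\bb)^2$ subject to $\sum_{l=1}^n(b_0+\bx_l^\top\bb)^2=1$.
Under this constraint the fitted value is at most $m^{-1/2}$ in modulus at any location carrying at least $m$ points. Hence
$|b_0|\le m^{-1/2}$, $|b_1|\le2m^{-1/2}$ and $y_1|b_2|\le2m^{-1/2}$. It follows that
$h\le(3+2\omega)^2/m\le\eta/r_n^2$. Moreover, the points at $\mathbf 0$ and $-\bu_1$ give, for every $\bb$,
\begin{equation}\label{norm}
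\|\bQ_n^{1/2}\bb\|^2=\min_{b_0}\sum_i(b_0+\bx_i^\top\bb)^2\ge mb_1^2/2.
\end{equation}
A nonsingular linear transformation of the covariates changes neither $h$ nor $\|\bZ_n\|$. So the normalization
$n^{-1}\bQ_n=\mathbf I_p$ can be made at the end.

\emph{Step 2: the events.} At a level $\alpha=\alpha_j$, put $\zeta_i=g(\alpha)(e_i-F^{-1}(\alpha))/\alpha$.
Let $(b_0,\bb)$ be the regression $\alpha$-quantile of the $\zeta_i$, so that
$\bZ_n(\alpha)=\alpha\bQ_n^{1/2}\bb$. Since $\alpha\le K^{-6}$ and $\log K\le\Lambda$, integration of (F4) gives
constants $c_2,C_3$, depending only on $F$, such that
\begin{equation}\label{zeta}
U_i\le\alpha/K\ \Rightarrow\ \zeta_i\le-c_2\Lambda,\qquad
U_i\le K^3\alpha\ \Rightarrow\ \zeta_i\le C_3\Lambda.
\end{equation}
We choose $\omega=\max\{1,2(C_3+2)/c_2\}$. By (F3), $g(u)\asymp g(\alpha)$ on $[\alpha/2,2\alpha]$, and so
\begin{equation}\label{local}
c\alpha\le\{P(\zeta_i\le v)-\alpha\}/v\le C\alpha\qquad\mbox{for }0<|v|\le c.
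\end{equation}
The optimality conditions provide weights $w_i\in[0,1]$ such that
\begin{equation}\label{foc}
\sum_i(w_i-\alpha)=0,\qquad\sum_i(w_i-\alpha)\bx_i=\mathbf 0.
\end{equation}
Here $w_i=1$ if $\zeta_i<b_0+\bx_i^\top\bb$, and $w_i=0$ if $\zeta_i>b_0+\bx_i^\top\bb$.

With probability tending to one, the following three statements hold for all $j\le K$.

(i) Some $i\in G_j'$ has $U_i\le K^3\alpha_j$. For a given $j$ this fails with probability at most $\exp(-c_1K^2/2)$.

(ii) $|b_0|\le n^{-1/5}$. Indeed, by (\ref{foc}), at most $n\alpha$ points of $G_0$ have $\zeta_i<b_0$, and at least
$n\alpha-N$ have $\zeta_i\le b_0$. We have $n^{4/5}\alpha\ge c_1n^{1/2}\gg N$. So if (ii) fails, then by (\ref{local})
one of the two counts $\#\{i\in G_0:\zeta_i\le\pm n^{-1/5}\}$ differs from its mean by at least $cn^{4/5}\alpha$.
By Chebyshev's inequality this has probability $O(n^{-3/10})$.

(iii) With $\delta_l=n^{-1/5}+(C_3+3)\Lambda y_l/y_j$,
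\[
\Xi_j:=\sum_{l>j}y_l\Big\{\sum_{i\in G_l}(I[\zeta_i<-\delta_l]-\alpha)
-\omega\sum_{i\in G_l'}(I[\zeta_i\le\delta_l]-\alpha)\Big\}\ge-\frac{y_j}4.
\]
Indeed, $\delta_l\to0$ uniformly for $l>j$, and (\ref{local}) gives
\begin{align*}
|E\Xi_j|&\le C\alpha\sum_{l>j}n_ly_l\delta_l\le Cy_j(n^{-1/5}D^K+\Lambda/D)=o(y_j),\\
\mathrm{Var}\,\Xi_j&\le C\alpha\sum_{l>j}n_ly_l^2\le Cy_j^2/D.
\end{align*}
So (iii) fails for some $j$ with probability $O(K/D)$.

In addition, there exist $j\le K$ and $i_0\in G_j$ with $U_{i_0}\le\alpha_j/K$, with probability
\[
1-\prod_{j=1}^K(1-\alpha_j/K)^{n_j}\ge1-e^{-c_1}.
\]
Assume this event and (i)--(iii), and take $\alpha=\alpha_j$ for this $j$.

\emph{Step 3: the first slope is large.} Write $w(G)=\sum_{i\in G}w_i$. All $x_{i1}$ are nonpositive, and
$\sum_i|x_{i1}|\le2m$. The equation for the first covariate in (\ref{foc}) therefore gives
\begin{equation}\label{first}
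\sum_{l=1}^Kw(G_l')/n_l\le2\alpha.
\end{equation}
In particular $w(G_j')\le2c_1<1$, so no point of $G_j'$ lies strictly below the fitted hyperplane. By (i) and (\ref{zeta}),
\[
b_0-z_jb_1+\omega y_jb_2\le C_3\Lambda.
\]
Suppose that $z_j|b_1|\le\Lambda$. Then $\omega y_jb_2\le(C_3+2)\Lambda$. The fitted value on $G_j$ is thus
at least $-n^{-1/5}-c_2\Lambda/2>\zeta_{i_0}$, and $w_{i_0}=1$. For $l>j$ we have $z_l/z_j\le y_l/y_j$. Hence the
fitted value is at least $-\delta_l$ on $G_l$ and at most $\delta_l$ on $G_l'$. Now use the equation for the second
covariate in (\ref{foc}), together with (\ref{first}), (iii), $y_l=D^l/n_l$ and $\alpha D^j=c_1y_j$:
\begin{align*}
0&=\sum_{l=1}^Ky_l\Big\{\sum_{i\in G_l}(w_i-\alpha)-\omega\sum_{i\in G_l'}(w_i-\alpha)\Big\}\\
&\ge y_j-\alpha\sum_{l\le j}D^l-\omega\sum_{l\le j}D^l\,\frac{w(G_l')}{n_l}+\Xi_j\\
&\ge y_j-2(1+\omega)c_1y_j-\frac{y_j}4=\frac{y_j}4.
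\end{align*}
This contradiction shows that $|b_1|>\Lambda/z_j$. By (\ref{norm}), for large $n$,
\[
\|\bZ_n(\alpha_j)\|\ge\alpha_j\sqrt{m/2}\;\frac{\Lambda n_j}{m}=\frac{c_1\Lambda}{\sqrt{2m}}\ge c\sqrt\eta.
\]
Since $\alpha_j\le1/\log n$, the first assertion follows. The second follows because $\mathbf W_p^*$ is
continuous and vanishes at $0$. \hfill$\Box$

\subsection*{Proof of Corollary \ref{C1}}

If $f$ is log-concave, then (F1) holds and $g$ is positive and concave. Hence
$1/2\le g(\alpha)/g(s)\le\alpha/s$ for $s\le\alpha\le1/2$, and likewise for $g(1-\cdot)$. This is (F3) with
$\gamma=\lambda=0$. We have $g(\alpha)\asymp\bar\alpha$ for the logistic and Laplace densities, and
$g(\alpha)\asymp\bar\alpha\sqrt{\log(1/\bar\alpha)}$ for the normal density. These three therefore also satisfy (F4).
For $t_\nu$ we have $g(\alpha)\asymp\bar\alpha^{1+1/\nu}$, which gives (F3) and (F4) with $\gamma=1/\nu$ and $\lambda=0$.
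The claims on (a) and (b) now follow from Theorems \ref{T2} and \ref{T3}.

For (c), let $0<a<b<1/4$ and $\delta>0$ denote the constants of \cite{J}. We read its hypotheses as in \cite{GJKP},
from which they are taken. Thus $f$ is positive and absolutely continuous on its support and decreases toward the endpoints, and
\[
|f'(x)/f(x)|\le C(1+|x|),\qquad|F^{-1}(\alpha)|\le C\bar\alpha^{-a},\qquad1/g(\alpha)\le C\bar\alpha^{-1-a}.
\]
Also $\alpha_n^*=n^{-1/(1+4b)}$; the exponent is misprinted in the arXiv version of \cite{J}.

These bounds give $|g'(\alpha)|\le C\bar\alpha^{-a}$, and hence (F2) with $\lambda=2a$. If the lower endpoint of the
support is finite, then $g\asymp1$ near $0$. Otherwise $g(0+)=0$, so $g(\alpha)\le C\alpha^{1-a}$ and
$g(\alpha)/g(s)\le C\alpha^{-2a}(\alpha/s)^{1+a}$. Monotonicity in the tail gives the lower bound in (F3), and the upper
tail is treated in the same way. So (F3) holds with $\lambda=2a$ and $\gamma=a$.

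The design hypotheses of \cite{J} include the convergence of $n^{-1}\bQ_n$ to a positive definite matrix and
$\max_i\|\bx_i\|=O(n^{(2(b-a)-\delta)/(1+4b)})$. Consequently
\[
h_n=O\big(n^{-(1+4a+2\delta)/(1+4b)}\big),\qquad
n^{2\lambda}h_n=O\big(n^{(16ab-1-2\delta)/(1+4b)}\big).
\]
The first bound gives $m_n(\alpha_n^*)\to\infty$, so Theorem \ref{T1} applies on $[\alpha_n^*,1-\alpha_n^*]$.
Since $16ab<1$, the second gives (\ref{lev}). \hfill$\Box$

\end{document}
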